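# On the Almost-Sure Stability Limit of Long Constrained LMS Filters with Independent Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mean-square analysis gives a step-size limit for the constrained least mean-square algorithm, but a single run may remain stable well beyond it. We determine the step-size at which single runs of a long filter diverge, for independent Gaussian input vectors and arbitrary linear equality constraints. Normalize the eigenvalues of the projected input covariance to unit sum, and suppose that, as the filter grows, the sum of their $t$th powers diverges for every $t<s$, where $0<s\le1$. We prove that the almost-sure stability limit is then asymptotically equal to the stability limit of the moment of order $2/(2-s)$. No higher order has this property for all such spectra. A few eigenvalues may carry almost all of the power. The case $s=1$, which includes strong interferers above a white noise floor with a fixed share of the power, gives the explicit mean-square limit. Modes of vanishing total power can lower the almost-sure limit by a factor of about 3.6 while leaving the mean-square limit asymptotically unchanged.

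## I. Introduction

THE constrained least mean-square (CLMS) algorithm of Frost [2] adapts a filter while holding its coefficients to a set of linear equalities. It is used in beamforming, multiuser detection, and system identification. Its only tuning parameter is the step-size, and a designer first needs to know how large this can be before the filter diverges.

The usual answer comes from second moments. For independent Gaussian input vectors, Arablouei, Doğançay, and Werner [1] derive the transient and steady-state mean-square deviation of the CLMS algorithm, together with a sufficient step-size range. The exact mean-square limit follows from the analyses of the unconstrained algorithm in [3] and [4]. Valeyre [5] has recently examined this limit for power-law spectra and observed that, when the spectrum is summable, additional weak inputs hardly move it.

However, a filter in operation produces a single run. The fate of that run is decided by the Lyapunov exponent of a product of random matrices. Nascimento and Sayed [6] show that a single-tap filter can converge almost surely at step-sizes for which its mean-square error diverges. Between the two limits, the filter has a steady state of infinite variance. This regime is studied in [7] and [8] as a source of heavy tails in stochastic gradient descent. The explicit formulas in those works require rotation-invariant inputs. They do not cover the situation typical of arrays, where a few strong modes coexist with many weak ones.

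In this paper, we determine the almost-sure limit of long filters with such spectra, under the independence and Gaussian assumptions of [1]. If the sums of the $t$th powers of the normalized eigenvalues diverge for all $t<s$, with $0<s\le 1$, the limit is asymptotically that of the moment of order $p=2/(2-s)$ (Theorem 2). Hence, the range of step-sizes in which the filter is stable but lacks a finite $p$th moment has vanishing relative width. For $s=1$, the mean-square limit is the actual point of divergence, even if one mode carries nearly all of the power. For spectra that converge in trace norm and have critical exponent $s$, we also identify the limiting value (Theorem 1). This shows that the order $p$ is the best possible. The results are asymptotic and come without a rate. The endpoint $s=0$ is treated only for two classes of spectra.

We borrow three ideas. The divergence mechanism is a counterpart of the rare-stretch strategy for disordered polymers [9]. The stability proof adapts the fractional-moment criterion of Derrida, Giacomin, Lacoin, and Toninelli [10]; see [11] for a related condition for volatility models. The comparison of different moments uses the tensorization argument of Bonami and Beckner [12]. The models in [9]-[11] are sums of positive terms, whereas the CLMS recursion has cancellations, which have to be controlled.

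## II. Algorithm

Let the input vector $\mathbf x_n\in\mathbb R^{L}$ and the output $y_n$ obey

$$y_n=\mathbf x_n^\top\mathbf h+v_n, \tag{1}$$

where $\mathbf h$ is unknown and $v_n$ is noise. The coefficient vector must satisfy $\mathbf C^\top\mathbf w_n=\mathbf f$, where $\mathbf C\in\mathbb R^{L\times K}$ has rank $K<L$. Starting from a feasible $\mathbf w_0$, the CLMS algorithm with step-size $\mu$ computes

$$\mathbf w_n=\mathbf P\left[\mathbf w_{n-1}+\mu(y_n-\mathbf w_{n-1}^\top\mathbf x_n)\mathbf x_n\right]+\mathbf q, \tag{2}$$

where $\mathbf P=\mathbf I-\mathbf C(\mathbf C^\top\mathbf C)^{-1}\mathbf C^\top$ and $\mathbf q=\mathbf C(\mathbf C^\top\mathbf C)^{-1}\mathbf f$. We allow $K=0$, which gives the ordinary LMS algorithm.

## III. Analysis

We adopt the assumptions of [1].

*A1*: The input vectors are independent zero-mean Gaussian vectors with a positive-definite covariance matrix $\mathbf R$.

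*A2*: The noise samples are independent zero-mean Gaussian variables of variance $\eta\ge0$, independent of the input.

Let $\mathbf g$ be the optimal constrained filter, and put $\mathbf e=\mathbf h-\mathbf g$ and $\mathbf d_n=\mathbf w_n-\mathbf g$. The matrix $\mathbf Z=\mathbf{PRP}$ has $N=L-K$ nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. In the basis of the corresponding eigenvectors, [1, eq. (5)] reads

$$\mathbf d_n=\mathbf A_n\mathbf d_{n-1}+\sqrt\mu\,\tilde v_n\mathbf u_n,\qquad \mathbf A_n=\mathbf I-\mathbf u_n\mathbf u_n^\top. \tag{3}$$

Here, $\mathbf u_n=\sqrt\mu\,\mathbf P\mathbf x_n$ has the diagonal covariance $\boldsymbol\Lambda=\mu\mathbf Z$, with entries $\ell_i=\mu\lambda_i$. The noise $\tilde v_n=v_n+\mathbf x_n^\top\mathbf e$ is independent of $\mathbf u_n$ because $\mathbf{PRe}=\mathbf 0$. We write $\boldsymbol\Phi_n=\mathbf A_n\cdots\mathbf A_1$ and drop the time index for a generic step.

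A *spectrum* is a nonzero, nonincreasing, summable sequence of nonnegative numbers, regarded as a diagonal matrix. Coordinates with zero entries are discarded, and the spectrum is *finite* if finitely many remain. For an infinite spectrum, $\mathbf u_n$ is a random square-summable sequence. The $k$th *truncation* keeps the first $k$ entries. Convergence in *trace norm* means that the sum of the absolute differences of the entries tends to zero.

We use $\|\mathbf d\|_{\boldsymbol\Lambda}=(\mathbf d^\top\boldsymbol\Lambda\mathbf d)^{1/2}$ and, for a scalar random variable, $|X|_p=(E|X|^p)^{1/p}$. The variable $\xi$ is standard normal. The positive constants $c$ and $C$ may change from line to line.

### A. Almost-sure stability

For a finite spectrum, the Lyapunov exponent

$$\gamma(\boldsymbol\Lambda)=\lim_{n\to\infty}\tfrac1n\log\|\boldsymbol\Phi_n\|=\lim_{n\to\infty}\tfrac1nE\log\|\boldsymbol\Phi_n\|$$

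exists almost surely [13]. If $\gamma<0$, then $\mathbf d_n$ converges in distribution to a unique steady state [14, Theorem 4.1.4], and two runs fed with the same data merge exponentially fast.

If $\gamma>0$, then $\|\mathbf d_n\|$ grows exponentially almost surely, unless both $\mathbf d_0$ and $\tilde v_n$ vanish. To see this, fix $\tilde v_1$ and put $a=\sqrt\mu\,\tilde v_1-\mathbf u_1^\top\mathbf d_0$. The Jacobian determinant of $\mathbf u_1\mapsto\mathbf d_1$ is $a^{N-1}(a-\mathbf u_1^\top\mathbf d_0)$, a nonzero polynomial. Hence, $\mathbf d_1$ has a density. Given the later data, the values of $\mathbf d_1$ for which $\|\mathbf d_n\|\le n^{-2}\|\mathbf A_n\cdots\mathbf A_2\|$ lie in a slab of width $2n^{-2}$. By the Borel–Cantelli lemma, applied in each ball, almost every point lies in only finitely many of these slabs.

The stable step-sizes are not known to form an interval. We therefore define two almost-sure limits,

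$$\mu_-(\mathbf Z)=\inf\{\mu>0:\gamma(\mu\mathbf Z)\ge0\},\qquad \mu_+(\mathbf Z)=\sup\{\mu>0:\gamma(\mu\mathbf Z)\le0\}. \tag{4}$$

The filter is stable for all $\mu<\mu_-$ and diverges for all $\mu>\mu_+$.

Since $\|\boldsymbol\Phi_n\|^N\ge|\det\boldsymbol\Phi_n|$, we have $N\gamma\ge E\log|Y|$ with $Y=1-\|\mathbf u\|^2$. A nonzero quadratic polynomial $Y$ in Gaussian variables satisfies $\Pr\{|Y|\le\epsilon|Y|_2\}\le C\sqrt\epsilon$ with an absolute constant [15]. Thus, $E\log|Y|\ge\log|Y|_2-C$. As $|Y|_2\ge\mathrm{tr}\{\boldsymbol\Lambda\}-1$, there is an absolute constant $C_0$ such that

$$\mu_+(\mathbf Z)\,\mathrm{tr}\{\mathbf Z\}\le C_0. \tag{5}$$

The limits (4) depend only on $\boldsymbol\Phi_n$. In the proofs below, $\mathbf d_n=\boldsymbol\Phi_n\mathbf d_0$ denotes the noise-free recursion, and $\rho_n=\|\mathbf d_n\|_{\boldsymbol\Lambda}$.

### B. Moment stability

For any spectrum and $p\ge1$, define

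$$a_n(p)=|\mathbf u_{n+1}^\top\boldsymbol\Phi_n\mathbf u_0|_p .$$

This is nondecreasing in $p$. It is also continuous in $p$ and, for the trace norm, in $\boldsymbol\Lambda$. Indeed, inputs built from the same standard normal variables satisfy $E\|\mathbf u-\mathbf u'\|^2\le\sum_i|\ell_i-\ell_i'|$, and higher Gaussian moments are controlled by the second.

We call $\boldsymbol\Lambda$ *$p$-bounded* if $\sup_na_n(p)<\infty$, and set

$$\mu_p(\mathbf Z)=\sup\{\mu:\ \mu\mathbf Z\text{ is }p\text{-bounded}\}.$$

For a finite spectrum, equivalence of matrix norms shows that $p$-boundedness means $\sup_nE\|\boldsymbol\Phi_n\|^p<\infty$.

Given the first $k$ coordinates of $\mathbf u$, the mean of $\mathbf A$ is block diagonal and the other coordinates of $\mathbf u$ have mean zero. By Jensen's inequality, truncation therefore cannot increase $a_n(p)$, for any $p\ge1$. In the rest of this subsection, $1\le p\le2$.

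Fix $\mathbf d$ with $\rho=\|\mathbf d\|_{\boldsymbol\Lambda}>0$ and put $\xi=\mathbf u^\top\mathbf d/\rho$. Then $\mathbf u=\xi\boldsymbol\Lambda\mathbf d/\rho+\mathbf u^\perp$, where $\mathbf u^\perp$ is zero-mean Gaussian and independent of $\xi$. Consequently,

$$\mathbf{Ad}=\mathbf d-\xi^2\boldsymbol\Lambda\mathbf d-\rho\,\xi\,\mathbf u^\perp. \tag{6}$$

Let $V$ be a continuous seminorm and $\xi'$ an independent copy of $\xi$. The symmetry of $\mathbf u^\perp$ and the triangle inequality give

$$|V(\mathbf{Ad})|_p\ge\sqrt{2/\pi}\,\rho\,|V(\mathbf u^\perp)|_p$$

and

$$|V(\mathbf{Ad})|_p\ge|V(\mathbf d-\xi^2\boldsymbol\Lambda\mathbf d)|_p\ge\tfrac12E|\xi^2-\xi'^2|\,V(\boldsymbol\Lambda\mathbf d)=\tfrac2\pi V(\boldsymbol\Lambda\mathbf d).$$

Since $\rho|V(\mathbf u)|_p\le V(\boldsymbol\Lambda\mathbf d)+\rho|V(\mathbf u^\perp)|_p$ and $\pi/2+\sqrt{\pi/2}<3$, we obtain

$$|V(\mathbf{Ad})|_p\ge\tfrac13\|\mathbf d\|_{\boldsymbol\Lambda}\,|V(\mathbf u)|_p. \tag{7}$$

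Take $V(\mathbf d)=|\mathbf u_{n+1}^\top\boldsymbol\Phi_n\mathbf d|_p$ and use $|\xi|_p\le1$. For deterministic $\mathbf d_0$, this yields

$$|\rho_{n+1}|_p\ge\tfrac13a_n(p)\rho_0,\qquad a_{n+m+1}(p)\ge\tfrac13a_n(p)a_m(p). \tag{8}$$

A single value $a_n(p)>3$ thus forces exponential growth along a subsequence. Hence,

$$\boldsymbol\Lambda\text{ is }p\text{-bounded}\iff a_n(p)\le3\text{ for all }n. \tag{9}$$

It follows that $p$-boundedness is a closed condition on $(p,\boldsymbol\Lambda)$. In particular, a spectrum is $p$-bounded if and only if all of its truncations are.

Next, let $\boldsymbol\Lambda$ be finite and $p$-bounded. We construct an extremal norm, as in [16]. For $0<\omega<1$, the norm

$$V_\omega(\mathbf d)=\Big(\sum_{n\ge0}\omega^nE\|\boldsymbol\Phi_n\mathbf d\|^p\Big)^{1/p}$$

satisfies $\omega EV_\omega(\mathbf{Ad})^p\le V_\omega(\mathbf d)^p$. Scale its maximum on the unit sphere to one and let $\omega\to1$ along a subsequence. The limit is a nonzero seminorm $V$ with $EV(\mathbf{Ad})^p\le V(\mathbf d)^p$. By (7), it is a norm. For $0<\theta<1$, convexity gives

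$$V(\mathbf d-\theta\mathbf u\mathbf u^\top\mathbf d)^p\le(1-\theta)V(\mathbf d)^p+\theta V(\mathbf{Ad})^p .$$

The inequality is strict near $\mathbf u=\mathbf d/(\sqrt\theta\|\mathbf d\|)$, where the left side vanishes. Taking expectations and using compactness of the unit sphere, we find that $E\|\boldsymbol\Phi_n\|^p$ decays exponentially for the spectrum $\theta\boldsymbol\Lambda$.

Therefore, for every spectrum, $\mu\mathbf Z$ is $p$-bounded exactly when $\mu\le\mu_p(\mathbf Z)$. Moreover, $\mu_p(\mathbf Z)$ is the decreasing limit of its values on the truncations. For finite $\mathbf Z$ and $\mu<\mu_p$, Jensen's inequality gives $\gamma<0$, and Minkowski's inequality shows that the steady state of (3) has a finite $p$th moment. Thus,

$$\mu_2\le\mu_p\le\mu_1\le\mu_-\le\mu_+. \tag{10}$$

By the classical mean-square criterion [3]-[5], extended to infinite spectra by truncation, $\mu_2(\mathbf Z)$ is the root of $S(\mu\mathbf Z)=2$, where

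$$S(\boldsymbol\Lambda)=\sum_i\frac{\ell_i}{1-\ell_i}\ \text{ if }\ell_1<1,\qquad S(\boldsymbol\Lambda)=\infty\ \text{ otherwise}. \tag{11}$$

Finally, suppose that $\boldsymbol\Lambda$ is not $p$-bounded. Choose $m$ with $a_{m-1}(p)>60$, which remains true for nearby spectra. By (8), the ratio $X=\rho_m/\rho_0$ has $EX^p\ge20$. Iterating $\|\mathbf{Ad}\|_{\boldsymbol\Lambda}\le\|\mathbf d\|_{\boldsymbol\Lambda}+|\mathbf u^\top\mathbf d|\,\|\mathbf u\|_{\boldsymbol\Lambda}$ bounds $EX^4$ uniformly in $\mathbf d_0$ and over these spectra. We can therefore truncate $X$ and slightly lower the exponent, with a uniformly small loss. This gives the following result.

*Lemma 1*: Suppose that $\boldsymbol\Lambda$ is not $p$-bounded, where $1\le p\le2$. There are $m$, $M$, and a trace-norm neighborhood of $\boldsymbol\Lambda$ such that

$$E\big[\min\{\rho_m,M\rho_0\}^r\big]\ge16\rho_0^r \tag{12}$$

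for every spectrum in the neighborhood, every $\mathbf d_0$, and every $r\le p$ sufficiently close to $p$.

### C. Trading step-size for moments

We now show that any reduction of the step-size gains a higher moment, uniformly in the spectrum. Fix $1<p<2$ and $0<\theta<1$. Let $B$ equal one with probability $\theta$ and zero otherwise. We claim that some $p'\in(p,2)$ satisfies

$$|a-\theta Y|_{p'}\le|a-BY|_p \tag{13}$$

for all real $a$ and all products $Y$ of two zero-mean jointly Gaussian variables independent of $B$.

Write $Y=tY_0$, where $t\ge0$ and the factors of $Y_0$ have unit variance. Then $\mathrm{var}\,Y_0\ge1$. By scaling and a change of sign, we may assume $a\ge0$ and $\max\{a,t\}=1$. For $W=\theta Y_0$ or $W=BY_0$, Taylor expansion gives

$$|1-tW|_k=1-tEW+\tfrac12(k-1)t^2\,\mathrm{var}\,W+O(t^3),$$

uniformly in $k\in[1,2]$ and in the correlation of the factors. The two means agree, while $\mathrm{var}(\theta Y_0)=\theta^2\mathrm{var}\,Y_0$ and $\mathrm{var}(BY_0)\ge\theta\,\mathrm{var}\,Y_0$. Hence, (13) holds for $t\le t_0(p,\theta)$ whenever $p'-1\le(p-1)/\sqrt\theta$.

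For $t\ge t_0$, strict convexity makes (13) strict at $p'=p$. The parameters range over a compact set, so it persists for $p'$ slightly above $p$. This proves the claim. We also take $p'$ so close to $p$ that $\sqrt\theta\,|\xi|_{p'}\le|\xi|_p$.

For the spectrum $\theta\boldsymbol\Lambda$, the quantity $a_n(p')$ is the $p'$-norm of

$$(\sqrt\theta\,\mathbf u_{n+1})^\top(\mathbf I-\theta\mathbf u_n\mathbf u_n^\top)\cdots(\mathbf I-\theta\mathbf u_1\mathbf u_1^\top)(\sqrt\theta\,\mathbf u_0).$$

As a function of one interior vector $\mathbf u_k$, this has the form $a-\theta Y$. As a function of either end vector, it is Gaussian. Treat the vectors one at a time, replacing each interior $\theta$ by an independent copy $B_k$ of $B$ and each $\sqrt\theta$ by one.

At each stage, take the $p$-norm over the treated variables and then the $p'$-norm over the others. This mixed norm does not decrease from one stage to the next. Indeed, Minkowski's integral inequality moves the $p'$-norm over the next vector to the inside, where (13) or the Gaussian bound applies. The final expression is the $p$-norm of the same product for $\boldsymbol\Lambda$, with a binomially distributed number of factors. If $\boldsymbol\Lambda$ is $p$-bounded, it is at most 3 by (9).

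*Lemma 2*: For $1<p<2$ and $0<\theta<1$, there is $p'\in(p,2)$ such that $\theta\boldsymbol\Lambda$ is $p'$-bounded whenever $\boldsymbol\Lambda$ is $p$-bounded.

### D. Energy of the weak modes

Both divergence proofs rest on a logarithmic energy relation. Let $\boldsymbol\Lambda$ be finite and $\mathbf Q$ diagonal. Put $\boldsymbol\Gamma=\mathbf Q\boldsymbol\Lambda\mathbf Q$ and assume $D=\mathrm{tr}\{\boldsymbol\Gamma\}/\|\boldsymbol\Gamma\|\ge4$. For $\mathbf z=\mathbf{Qd}\ne\mathbf 0$, define

$$\kappa=\frac{\mathbf z^\top\boldsymbol\Lambda\mathbf z}{\|\mathbf z\|^2},\qquad b=\frac{\mathrm{tr}\{\boldsymbol\Gamma\}\,\|\mathbf d\|_{\boldsymbol\Lambda}^2}{\|\mathbf z\|^2}.$$

These measure the rates at which $\mathbf z$ loses and receives energy. Scale $\mathbf d$ so that $\|\mathbf z\|=1$.

Given $\xi$, (6) shows that $\mathbf{QAd}$ is Gaussian with mean $\bar{\mathbf z}=\mathbf z-\xi^2\boldsymbol\Lambda\mathbf z$. Its covariance $\boldsymbol\Sigma$ is $\rho^2\xi^2\boldsymbol\Gamma$ minus a nonnegative-definite matrix of rank one. Therefore,

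$$\mathrm{tr}\{\boldsymbol\Sigma\}\le b\xi^2,\qquad \mathrm{tr}\{\boldsymbol\Sigma\}-2\|\boldsymbol\Sigma\|\ge(1-3/D)\,b\xi^2 .$$

Let $\mathbf z_t$ be Gaussian with mean $\bar{\mathbf z}$ and covariance $t\boldsymbol\Sigma$. For $\epsilon>0$, the heat equation and Jensen's inequality give

$$\frac{d}{dt}E\log(\|\mathbf z_t\|^2+\epsilon)\ge E\frac{\mathrm{tr}\{\boldsymbol\Sigma\}-2\|\boldsymbol\Sigma\|}{\|\mathbf z_t\|^2+\epsilon}\ge\frac{(1-3/D)\,b\xi^2}{\|\bar{\mathbf z}\|^2+\epsilon+tb\xi^2}.$$

Integrating over $0\le t\le1$ and letting $\epsilon\to0$ yields

$$E\big[\log\|\mathbf{QAd}\|^2\,\big|\,\xi\big]\ge\tfrac3D\log\|\bar{\mathbf z}\|^2+\big(1-\tfrac3D\big)\log(\|\bar{\mathbf z}\|^2+b\xi^2).$$

Projecting on $\mathbf z$ shows that $\|\bar{\mathbf z}\|^2\ge w=\min\{1,(1-\kappa\xi^2)^2\}$. The right side is thus at least $\log w+(1-3/D)\log(1+b\xi^2)$.

On $\{\kappa\xi^2\le1/2\}$, we have $\log w\ge-2\kappa\xi^2-2\kappa^2\xi^4$. The complement contributes at most $C\kappa^{-1/2}e^{-1/(4\kappa)}\le C\kappa^2$ to $E|\log w|$. Hence, with an absolute constant $C$,

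$$E\log\frac{\|\mathbf{QAd}\|^2}{\|\mathbf{Qd}\|^2}\ge\Big(1-\frac3D\Big)E\log(1+b\xi^2)-2\kappa-C\kappa^2. \tag{14}$$

The first term on the right is at least $c\min\{b,1\}$.

### E. Divergence caused by weak modes of vanishing power

The order $2/(2-s)$ has an informal explanation. A group of $k$ modes of size $\nu$ holds its energy for about $1/\nu$ iterations and keeps exciting the strong modes. If these produce bursts with tail exponent $p$, the largest burst in that time amplifies the excitation by about $\nu^{-1/p}$. It returns to the group $k\nu^{2-2/p}$ times the energy that the group held. Divergence is expected when this gain is large, and $2-2/p=s$.

For the proof, let finite spectra $\boldsymbol\Lambda_j$, of ranks tending to infinity, converge in trace norm to $\boldsymbol\Lambda$. Let $0\le s\le1$ and $p=2/(2-s)$. Assume that $\mathrm{tr}\{\boldsymbol\Lambda_j^t\}\to\infty$ for $0<t<s$ and that $\boldsymbol\Lambda$ is not $p$-bounded. Take $m$, $M$, and $0<r<p$ from Lemma 1, with $r>1$ if $s>0$. We work with $\boldsymbol\Lambda_j$ for large $j$, and all constants are independent of $j$.

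For a set $\mathcal W$ of modes, let $\mathbf Q$ equal $\boldsymbol\Lambda_j^{-1/2}$ on $\mathcal W$ and zero elsewhere. Then $D=\mathrm{tr}\{\boldsymbol\Gamma\}=|\mathcal W|$. Also, $\rho^2\ge\|\boldsymbol\Lambda_j\mathbf z\|^2\ge\kappa^2\|\mathbf z\|^2$, so $b\ge|\mathcal W|\kappa^2$. With $\bar b=\min\{b,1\}$, this gives

$$\kappa\le\max\{\kappa,\ \kappa^{1-r}|\mathcal W|^{-r/2}\}\ \bar b^{\,r/2}.$$

We choose $\mathcal W$ to make the maximum small.

If $s=0$, then $r<1$, and we take the four weakest modes. Their sizes tend to zero, and so does $\kappa$.

If $s>0$, put $t=2-2/r$ and pick $t'\in(t,s)$. Consider the bands $\mathcal W_\nu=\{i:\nu<\ell_i\le2\nu\}$ of $\boldsymbol\Lambda_j$, where $\nu$ is a power of two. Summing a geometric series gives

$$\mathrm{tr}\{\boldsymbol\Lambda_j^{t'}\}\le C\max_\nu|\mathcal W_\nu|\nu^t.$$

Hence, a maximizing band $\mathcal W$ has $|\mathcal W|\nu^t\to\infty$. Since $|\mathcal W|\nu\le C$ and $0<t<1$, we also have $\nu\to0$ and $|\mathcal W|\to\infty$. On this band, $\kappa\le2\nu$ and $\kappa^{1-r}|\mathcal W|^{-r/2}\le(|\mathcal W|\nu^t)^{-r/2}$.

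In both cases, uniformly in $\mathbf d$,

$$\kappa\le\epsilon_j\,\bar b^{\,r/2},\qquad\epsilon_j\to0. \tag{15}$$

Now start from $\mathbf d_0$ with $\mathbf z_0\ne\mathbf 0$, and index $\mathbf z$ and $b$ by time. Since $\mathbf z_n-\mathbf z_{n-1}=-(\mathbf u_n^\top\mathbf d_{n-1})\mathbf Q\mathbf u_n$ and $m$ is fixed,

$$E\|\mathbf z_m-\mathbf z_0\|^2\le C|\mathcal W|\rho_0^2=Cb_0\|\mathbf z_0\|^2.$$

Thus, $\|\mathbf z_m\|\le2\|\mathbf z_0\|$ outside an event of probability at most $Cb_0$. When this bound holds and $b_0M^2\le4$, we have $\bar b_m\ge\frac14b_0\min\{\rho_m/\rho_0,M\}^2$. By (12),

$$E\bar b_m^{\,r/2}\ge2^{-r}(16-CM^rb_0)\,b_0^{r/2}\ge2b_0^{r/2}$$

whenever $b_0$ is below a fixed constant $b_*\in(0,1)$. For $b_0\ge b_*$, we have $2\bar b_0^{\,r/2}\le2\bar b_0/b_*$. The Markov property therefore gives

$$E\bar b_{n+m}^{\,r/2}\ge2E\bar b_n^{\,r/2}-CE\bar b_n$$

for all $n$. Summing over $n<H$ and using $\bar b_n\le1$ results in

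$$\sum_{n<H}E\bar b_n^{\,r/2}\le m+C\sum_{n<H}E\bar b_n. \tag{16}$$

Combining (14)-(16), we get

$$E\log\frac{\|\mathbf z_H\|^2}{\|\mathbf z_0\|^2}\ge(c-C\epsilon_j)\sum_{n<H}E\bar b_n-C\epsilon_jm.$$

For fixed $j$, the variables $\bar b_n$ have a positive deterministic lower bound, because $b\ge|\mathcal W|\kappa^2$ and $\kappa$ is at least the smallest entry of $\boldsymbol\Lambda_j$. For large $j$, the right side thus grows linearly in $H$.

*Proposition 1*: Let finite spectra $\boldsymbol\Lambda_j$ of diverging rank converge in trace norm to $\boldsymbol\Lambda$, and let $0\le s\le1$. If $\mathrm{tr}\{\boldsymbol\Lambda_j^t\}\to\infty$ for $0<t<s$ and $\boldsymbol\Lambda$ is not $2/(2-s)$-bounded, then $\gamma(\boldsymbol\Lambda_j)>0$ for all large $j$.

### F. Divergence caused by weak modes of nonvanishing power

Suppose now that finite spectra $\boldsymbol\Lambda_j$ converge only entrywise to $\boldsymbol\Lambda$, which may be zero. Assume that $\mathrm{tr}\{\boldsymbol\Lambda_j\}\to\mathrm{tr}\{\boldsymbol\Lambda\}+\tau<\infty$, where $\tau>0$ and $S(\boldsymbol\Lambda)+\tau>2$.

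By (11), we can choose finitely many positive entries $\ell_1,\dots,\ell_k$ of $\boldsymbol\Lambda$, possibly none, and weights $\pi_i\ge0$ such that

$$\pi_i(1-\ell_i)<1,\qquad S_0=\sum_{i\le k}\pi_i\ell_i>2-\tau.$$

Put $U(\mathbf d)=\sum_{i\le k}\pi_id_i^2$. Let $k_j\to\infty$ so slowly that the modes of $\boldsymbol\Lambda_j$ beyond the first $k_j$ have total size $\tau_j\to\tau$. The largest of them, $\nu$, tends to zero. Let $\mathbf Q$ be the projection on these modes, so that $D=\tau_j/\nu\to\infty$.

Define $\varphi$ by $\varphi(0)=0$ and the following derivative: $\varphi'=1$ on $[0,\nu^{2/3}]$, $\varphi'=0$ on $[\nu^{1/3},\infty)$, and $\varphi'(x)$ is affine in $\log x$ in between. This function is concave and nondecreasing, and $\varphi(x)\le\min\{x,\nu^{1/3}\}$. Since $|\varphi''(x)|\le3/[\max\{x,\nu^{2/3}\}\log(1/\nu)]$, the integral form of the Taylor remainder gives

$$\varphi(x')\ge\varphi(x)+\varphi'(x)(x'-x)-\frac{3(x'-x)^2}{\max\{x,\nu^{2/3}\}\log(1/\nu)} \tag{17}$$

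for $x,x'\ge0$. When $x'<x$, this uses $(y-x')/y\le(x-x')/x$ for $x'<y\le x$.

We show that, under $\boldsymbol\Lambda_j$, the function

$$F(\mathbf d)=\log\|\mathbf{Qd}\|^2+\varphi\big(U(\mathbf d)/\|\mathbf{Qd}\|^2\big)$$

has a positive drift $\Delta=EF(\mathbf{Ad})-F(\mathbf d)$. Scale $\mathbf d$ so that $\|\mathbf{Qd}\|=1$, and write $U=U(\mathbf d)$ and $U'=U(\mathbf{Ad})$. Then

$$b=\tau_j\rho^2,\qquad\kappa\le\min\{\nu,\rho^2\},\qquad U\le C\rho^2 .$$

All estimates below are uniform in $\mathbf d$ as $j\to\infty$.

By (14), $\Delta\ge c\min\{\rho^2,1\}-3\kappa-\varphi(U)$. If $\min\{\rho^2,1\}\ge(6/c)(\kappa+\varphi(U))$, this is at least $(c/2)\min\{\rho^2,1\}$.

In the remaining case, $\rho^2\le C\nu^{1/3}$ and $\rho^2\le C\max\{U,\nu^{2/3}\}$. Relation (14) then gives

$$E\log\|\mathbf{QAd}\|^2\ge\tau\rho^2-2\kappa-o(\rho^2).$$

Put $G=\|\mathbf{QAd}\|^2$. Concavity implies $\varphi(U'/G)\ge\varphi(U')-U'|G-1|$. Here, $|U'|_2=O(\rho^2)$ and $|G-1|_2=O(\rho)$, so the last term has mean $o(\rho^2)$.

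For any spectrum, the Gaussian fourth-moment formula gives

$$E(\mathbf{Ad})_i^2=d_i^2-2\ell_i(1-\ell_i)d_i^2+\ell_i\rho^2.$$

The first $k$ modes contribute at most $\rho^2-\kappa$ to $\rho^2$. Applying the formula to $\boldsymbol\Lambda_j$, we thus obtain

$$EU'-U\ge(S_0-2-o(1))\rho^2+2\kappa.$$

The remainder in (17), with $x=U$ and $x'=U'$, has mean $O(\rho^2/\log(1/\nu))$. With $f=\varphi'(U)\in[0,1]$, these estimates add up to

$$\Delta\ge[\tau+f(S_0-2)]\rho^2-2(1-f)\kappa-o(\rho^2).$$

The bracket is at least $\min\{\tau,\tau+S_0-2\}>0$. If $f<1$, then $\rho^2\ge c\nu^{2/3}$, so $\kappa=o(\rho^2)$.

In both cases, $\Delta\ge c\min\{\rho^2,1\}$ for large $j$. For fixed $j$, this has a positive lower bound, since $\rho^2\ge\kappa$. As $F(\mathbf d)\le\log\|\mathbf d\|^2+1$, we conclude that $E\log\|\mathbf d_n\|$ grows linearly.

*Proposition 2*: Let finite spectra $\boldsymbol\Lambda_j$ converge entrywise to $\boldsymbol\Lambda$, with $\mathrm{tr}\{\boldsymbol\Lambda_j\}\to\mathrm{tr}\{\boldsymbol\Lambda\}+\tau<\infty$ and $\tau>0$. If $S(\boldsymbol\Lambda)+\tau>2$, then $\gamma(\boldsymbol\Lambda_j)>0$ for all large $j$.

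### G. Stability in the presence of weak modes

We turn to the converse of Proposition 1. Let finite spectra $\boldsymbol\Lambda_j$ converge in trace norm to $\boldsymbol\Lambda$, with $\sup_j\mathrm{tr}\{\boldsymbol\Lambda_j^t\}<\infty$ for some $0<t<1$. Assume that $\boldsymbol\Lambda$ is $p'$-bounded for some $p'>2/(2-t)$ but is not 2-bounded.

By closedness, there is a largest $\alpha<2$ for which $\boldsymbol\Lambda$ is $\alpha$-bounded. Fix $\epsilon\in(0,1)$ so small that

$$p=\alpha-\epsilon,\qquad r=\alpha+\epsilon^2,\qquad\delta=\tfrac12(2-t)p-1$$

satisfy $r\le2$ and $\delta>3\epsilon$. Then $p>2/(2-t)$ and $\delta<1$. We first bound the moments of the limit system over a finite horizon $H$, and then extend the bound to all times. Constants are independent of $H$ and $j$.

Consider the spectrum $\boldsymbol\Lambda$ with $\mathbf d_0=\mathbf u_0$. For $H\ge2$ and $\omega=1-1/H$, let

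$$V(\mathbf d)^\alpha=\sum_{n\ge0}\omega^nE\|\boldsymbol\Phi_n\mathbf d\|_{\boldsymbol\Lambda}^\alpha .$$

Then $0<EV(\mathbf u)^\alpha<\infty$, and $\omega^nV(\mathbf d_n)^\alpha$ is a nonnegative supermartingale. Applying (7) to the partial sums gives

$$V(\mathbf d)^\alpha\ge\omega EV(\mathbf{Ad})^\alpha\ge\omega\,3^{-\alpha}\|\mathbf d\|_{\boldsymbol\Lambda}^\alpha\,EV(\mathbf u)^\alpha .$$

By the maximal inequality for supermartingales, $\rho_*=\max_{n\le2H}\rho_n$ satisfies

$$\Pr\{\rho_*>T\}\le CT^{-\alpha},\qquad T>0. \tag{18}$$

Since $\boldsymbol\Lambda$ is not $r$-bounded, (12) holds with exponent $r$ for some $m$ and $M$. Take $H\ge m$. Let $\sigma$ be the smaller of $H$ and the first time at which $\rho_n>T$. Using (12) at each time $n<\sigma$ gives

$$2E\sum_{n<\sigma}\rho_n^r\le E\sum_{n<\sigma}\min\{\rho_{n+m},MT\}^r\le E\sum_{n<\sigma}\rho_n^r+mE\big[\min\{\rho_*,MT\}^r\big].$$

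With (18), this shows that $E\sum_{n<\sigma}\rho_n^r\le CT^{r-\alpha}$. Set $T=H^{1/\epsilon}$. Hölder's inequality and (18) yield

$$\sum_{n<H}a_n(p)^p\le E\sum_{n<H}\rho_n^p\le H^{1-p/r}(CT^{r-\alpha})^{p/r}+HE[\rho_*^p;\,\rho_*>T]\le CH^{3\epsilon}. \tag{19}$$

For each fixed $H$, continuity extends (19) to $\boldsymbol\Lambda_j$ for large $j$, with $C+1$ in place of $C$.

We now work with $\boldsymbol\Lambda_j$. Write $g_n=a_n(p)^p$, $g_{-1}=1$, and $\mathbf J=\mathbf I-\boldsymbol\Lambda_j$. The first truncation of $\boldsymbol\Lambda$ is 1-bounded, so $\ell_1-1<E|1-\ell_1\xi^2|\le1$. The entries of $\boldsymbol\Lambda_j$ therefore stay below a constant smaller than 2, and

$$\psi_i=\big(\mathrm{tr}\{\boldsymbol\Lambda_j^2\mathbf J^{2i}\}\big)^{p/2}\le\big(C\,\mathrm{tr}\{\boldsymbol\Lambda_j^t\}\,(i+1)^{t-2}\big)^{p/2}\le C(i+1)^{-1-\delta}. \tag{20}$$

Telescoping gives

$$\boldsymbol\Phi_n=\mathbf J^n+\sum_{i=0}^{n-1}\mathbf A_n\cdots\mathbf A_{i+2}(\mathbf A_{i+1}-\mathbf J)\mathbf J^i .$$

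After multiplication by $\mathbf u_{n+1}^\top$ and $\mathbf d$, the terms are martingale differences in reverse time. For $1\le p\le2$, such differences satisfy $E|\sum X_i|^p\le2\sum E|X_i|^p$ [17]. For fixed vectors, $E[(\mathbf a^\top(\mathbf A-\mathbf J)\mathbf d)^2]\le2\|\mathbf a\|_{\boldsymbol\Lambda_j}^2\|\mathbf d\|_{\boldsymbol\Lambda_j}^2$. Hence,

$$E|\mathbf u_{n+1}^\top\boldsymbol\Phi_n\mathbf d|^p\le C\sum_{i=0}^ng_{n-1-i}\|\mathbf J^i\mathbf d\|_{\boldsymbol\Lambda_j}^p. \tag{21}$$

The matrices $\boldsymbol\Phi_k$ and $\boldsymbol\Phi_k^\top$ have the same distribution. Applying (21) with $\mathbf d=\mathbf J^i\mathbf u_0$ thus gives

$$E\|\mathbf J^i\boldsymbol\Phi_k\mathbf u_0\|_{\boldsymbol\Lambda_j}^p\le CE|\mathbf u_{k+1}^\top\boldsymbol\Phi_k\mathbf J^i\mathbf u_0|^p\le C\sum_{i'=0}^kg_{k-1-i'}\psi_{i+i'}.$$

A second application of (21), starting from the state reached after $k$ iterations, results in

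$$g_{n+k}\le\sum_{i=0}^n\Theta_{k,i}\,g_{n-1-i},\qquad\Theta_{k,i}=C\sum_{i'=0}^kg_{k-1-i'}\psi_{i+i'}. \tag{22}$$

By (19) and (20),

$$\frac1H\sum_{k<H}\sum_{i\ge0}\Theta_{k,i}\le CH^{3\epsilon-\delta}.$$

Fix $H$ so that the right side is at most $1/2$. For every large $j$, some $k<H$ then has $\sum_i\Theta_{k,i}\le1/2$. Summing (22) shows that the partial sums $G_n=\sum_{i=-1}^ng_i$ satisfy $G_{n+k}\le G_{k-1}+\frac12G_{n+k}$. They are therefore bounded, and $\boldsymbol\Lambda_j$ is $p$-bounded.

*Proposition 3*: Let finite spectra $\boldsymbol\Lambda_j$ converge in trace norm to $\boldsymbol\Lambda$, with $\sup_j\mathrm{tr}\{\boldsymbol\Lambda_j^t\}<\infty$ for some $0<t<1$. If $\boldsymbol\Lambda$ is $p'$-bounded for some $p'>2/(2-t)$ but is not 2-bounded, then $\boldsymbol\Lambda_j$ is $2/(2-t)$-bounded for all large $j$.

### H. Stability limit

Consider a sequence of CLMS filters satisfying *A1* and *A2*, with spectra $\mathbf Z_j$ of ranks $N_j$. The length, covariance, and constraints may all depend on $j$.

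*Theorem 1*: Suppose that $N_j\to\infty$ and that $\mathbf Z_j$ converges in trace norm to a spectrum $\mathbf Z$. Let $s\in[0,1]$ be such that $\mathrm{tr}\{\mathbf Z_j^t\}$ tends to infinity for $0<t<s$ and is bounded for each $t>s$. If $s=0$, suppose in addition that $\mathbf Z$ is finite or that the $\mathbf Z_j$ are truncations of $\mathbf Z$. Then, with $p=2/(2-s)$,

$$\lim_j\mu_-(\mathbf Z_j)=\lim_j\mu_+(\mathbf Z_j)=\lim_j\mu_p(\mathbf Z_j)=\mu_p(\mathbf Z). \tag{23}$$

*Proof*: Suppose that $\limsup_j\mu_+(\mathbf Z_j)>\mu_p(\mathbf Z)$. By (5), along a subsequence there are step-sizes $\mu^{(j)}$ that converge to a finite $\mu>\mu_p(\mathbf Z)$ and satisfy $\gamma(\mu^{(j)}\mathbf Z_j)\le0$. This contradicts Proposition 1. In view of (10), it remains to prove that $\liminf_j\mu_p(\mathbf Z_j)\ge\mu_p(\mathbf Z)$.

For truncations, this was shown in Section III-B. By (11), $\mu_2(\mathbf Z_j)\to\mu_2(\mathbf Z)$. This settles the case $\mu_p(\mathbf Z)=\mu_2(\mathbf Z)$, which includes $s=1$.

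Otherwise, fix $\mu$ with $\mu_2(\mathbf Z)<\mu<\mu_p(\mathbf Z)$. Then $\mu\mathbf Z$ is $p'$-bounded for some $p'\in(p,2)$. For $s>0$, this follows from Lemma 2. For $s=0$ and finite $\mathbf Z$, we have $E\|\boldsymbol\Phi_n\|<1$ for some $n$, hence $E\|\boldsymbol\Phi_n\|^{p'}<1$ for some $p'>1$, and submultiplicativity applies. Choose $t\in(s,1)$ with $2/(2-t)<p'$. Proposition 3 gives $\mu\le\mu_p(\mathbf Z_j)$ for large $j$. ∎

We can now remove the assumption that the spectra converge.

*Theorem 2*: Let $0<s\le1$, and suppose that

$$\frac{\mathrm{tr}\{\mathbf Z_j^t\}}{(\mathrm{tr}\{\mathbf Z_j\})^t}\to\infty\qquad\text{for every }0<t<s. \tag{24}$$

Then, with $p=2/(2-s)$,

$$\lim_j\frac{\mu_-(\mathbf Z_j)}{\mu_p(\mathbf Z_j)}=\lim_j\frac{\mu_+(\mathbf Z_j)}{\mu_p(\mathbf Z_j)}=1. \tag{25}$$

In particular, if (24) holds with $s=1$, both almost-sure limits are asymptotically equal to the root in $(0,1/\lambda_1)$ of

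$$\sum_{i=1}^{L-K}\frac{\mu\lambda_i}{1-\mu\lambda_i}=2. \tag{26}$$

*Proof*: The ratios are invariant under scaling, so take $\mathrm{tr}\{\mathbf Z_j\}=1$. Condition (24) forces $N_j\to\infty$. It suffices to show that every subsequence has a further subsequence on which (25) holds. We may therefore assume that $\mathbf Z_j$ converges entrywise to some $\mathbf Z$. Put $\tau=1-\mathrm{tr}\{\mathbf Z\}$.

Suppose that $\tau>0$. The $i$th entry of $\mathbf Z_j$ is at most $1/i$. Writing $\ell/(1-\ell)=\ell+\ell^2/(1-\ell)$ and using dominated convergence, we get $S(\mu\mathbf Z_j)\to S(\mu\mathbf Z)+\mu\tau$ wherever $S(\mu\mathbf Z)$ is finite. Hence, $\mu_2(\mathbf Z_j)$ tends to the root $\mu_*$ of $S(\mu\mathbf Z)+\mu\tau=2$. Proposition 2 and (5) give $\limsup_j\mu_+(\mathbf Z_j)\le\mu_*$, and (10) completes this case.

Suppose that $\tau=0$. The convergence is then in trace norm. Pass to a subsequence on which $\mathrm{tr}\{\mathbf Z_j^t\}$ has a finite or infinite limit for every rational $t>0$. These traces are nonincreasing in $t$, so the hypotheses of Theorem 1 hold with some exponent $s'\in[s,1]$. That theorem gives $\mu_+(\mathbf Z_j)/\mu_{2/(2-s')}(\mathbf Z_j)\to1$. Since $\mu_{2/(2-s')}\le\mu_p\le\mu_-\le\mu_+$, (25) follows. ∎

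In operational terms, fix $\epsilon>0$ and take a sufficiently long filter from a sequence satisfying (24). For $\mu<\mu_p$, it has a steady state with a finite $p$th moment. For $\mu>(1+\epsilon)\mu_p$, it diverges exponentially with probability one, apart from the trivial case in Section III-A.

## IV. Examples

The following examples are consequences of the theorems. The decimal values are rounded roots of scalar equations, and no simulations are involved.

*Interferers above a noise floor.* Suppose that $\mathbf R-\sigma_0^2\mathbf I$ is nonnegative-definite, as it is with white sensor noise of power $\sigma_0^2$. Every nonzero eigenvalue of $\mathbf Z$ is then at least $\sigma_0^2$, whatever the constraints are. If $N\to\infty$ and $\sigma_0^2/\mathrm{tr}\{\mathbf Z\}\ge N^{-\beta-o(1)}$ with $\beta\ge1$, then (24) holds with $s=1/\beta$. The governing order is

$$p=\frac{2\beta}{2\beta-1}. \tag{27}$$

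For $\beta=1$, the floor needs only an $N^{-o(1)}$ share of the projected power. The almost-sure limit is then given asymptotically by (26), regardless of the number and directions of the interferers.

*One dominant mode.* Let $\mathbf Z$ have one unit eigenvalue and $N-1$ eigenvalues equal to $\nu$, with $N\nu\to0$. The mean-square limit tends to $2/3$. The limiting spectrum has a single entry, so the right side of (23) is the positive root of

$$E|1-\mu\xi^2|^p=1. \tag{28}$$

When the weak modes are absent, $\gamma=E\log|1-\mu\xi^2|$. We obtain the following values.

| Weak eigenvalue $\nu$ | $s$ | $p$ | Almost-sure limit |
|---|---|---|---|
| none ($N=1$) | – | – | $\approx2.42$ |
| $e^{-N}$ | $0$ | $1$ | tends to $\approx1.05$ |
| $N^{-\beta}$, $\beta>1$ | $1/\beta$ | (27) | tends to the root of (28) |
| $1/(N\log N)$ | $1$ | $2$ | tends to $2/3$ |

These examples show that the order in Theorem 2 cannot be raised for any $s$. For $p'>p$, truncation bounds $\mu_{p'}(\mathbf Z)$ by the root of (28) with exponent $p'$. By strict Jensen's inequality, this root is smaller than the one with exponent $p$. Hence, $\liminf\mu_-/\mu_{p'}>1$.

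In the last row, the sufficient range $\mu<2/(2\lambda_1+\mathrm{tr}\{\mathbf Z\})$ of [1, eq. (13)] is asymptotically necessary even for single runs. The constant in the rule $\mu<2/(3\,\mathrm{tr}\{\mathbf Z\})$ is therefore optimal for almost-sure stability, and the rule $\mu<2/\mathrm{tr}\{\mathbf Z\}$ does not prevent almost-sure divergence.

Constraints that freeze the weak coordinates turn the last row into the first. They remove a vanishing fraction of the input power and leave the mean-square limit asymptotically unchanged. Nevertheless, they multiply the almost-sure limit by about 3.6.

*Power-law spectra.* Let $\lambda_i=i^{-\beta}$ for $i\le N$. For $0\le\beta\le1$, Theorem 2 gives (26). For $\beta>1$, Theorem 1 applies with the order (27) and the infinite spectrum $\mathbf Z$. Below $\mu_p(\mathbf Z)$, filters of every length have a steady state with a finite $p$th moment. Above it, all sufficiently long filters diverge. For $\beta=2$, for instance, the governing order is $4/3$.

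## V. Conclusion

For independent Gaussian inputs whose projected spectra satisfy (24), we showed that the almost-sure stability limit of a long CLMS filter is asymptotically the stability limit of the moment of order $2/(2-s)$, and that this order is optimal. Weak modes store the energy of rare bursts and return it to the strong modes, so that growth of this moment becomes divergence of almost every run. When $s=1$, the mean-square equation (26) gives the step-size at which a single run fails. Rates of convergence, the extension of Theorem 2 to $s=0$, and temporally dependent inputs are not covered by the present analysis.
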